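# On the universal approximation property and the minimum width of radial neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radial neural network rescales each hidden vector by a function of its shifted norm. Ganev, van Laarhoven and Walters proved that such networks are universal for one discontinuous activation function, and asked about other activations. We show that a single point at which the activation is differentiable and nonzero is enough. For every locally absolutely continuous activation we find the exact width needed to approximate maps $\mathbb R^d\to\mathbb R^m$ in $L^p$, provided $\max(d,m)\ge2$. It equals $\max(d,m)$, except for pure normalization, which needs one more neuron. We also treat uniform approximation, and describe all sets of fixed centroids for which radial normalizing flows are universal.

## 1. Introduction

Many nonlinearities in deep learning change the length of a feature vector and keep its direction. Examples are normalization layers, the squashing function of capsule networks, norm clipping and the norm nonlinearities of equivariant networks. These maps commute with rotations, so they do not single out any basis of the feature space.

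Networks built only from such maps were introduced by Ganev, van Laarhoven and Walters [3]. Given an activation function $g:\mathbb R\to\mathbb R$ and a shift $\nu\in\mathbb R$, put

$$\rho_\nu(v)=g(\|v\|-\nu)\frac{v}{\|v\|},\qquad \rho_\nu(0)=0. \tag{1.1}$$

A *radial network* is a map $F:\mathbb R^d\to\mathbb R^m$ of the form

$$F=T_L\circ\rho_{\nu_L}\circ T_{L-1}\circ\dots\circ\rho_{\nu_1}\circ T_0,\qquad L\ge1, \tag{1.2}$$

where the $T_i$ are affine. Its *width* is the largest dimension in which one of the $\rho_{\nu_i}$ acts. If all $\nu_i=0$, we say that the network has *no shifts*.

It was proved in [3] that, for the Step-ReLU function $g(t)=t\mathbf 1_{\{t\ge1\}}$, networks of width $d+m+1$ approximate every asymptotically affine continuous function uniformly on $\mathbb R^d$. Smaller widths were obtained on compact sets. These constructions depend on the jump of $g$, and the extension to other activations was left there as an open problem. For layer normalization, Ni et al. showed that width 3 suffices to fit any labels on a finite sample [10], and that networks with many normalization blocks in parallel are universal [11].

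Much more is known about activations applied to each coordinate separately. Kidger and Lyons [6] proved universality at bounded width. Following Park et al. [12], Kim, Min and Park [7] showed that the minimum width of ReLU networks in $L^p([0,1]^d,\mathbb R^m)$ is $\max(d,m,2)$. Shin et al. [14] extended this to a class containing all nonaffine analytic activations. The uniform norm was studied by Hwang [4]. These results do not cover (1.2), since a radial layer of any width computes just one nonlinear scalar and multiplies every coordinate by it.

In this paper we solve the problem of [3]. Our argument has parallels with the work of Ismayilova and Ismayilov [5] on shallow RBF networks with units $g(\|x-c\|-\nu)$. They vary the shift and deduce density from the fact that a shift-invariant space of univariate profiles fills $C(\mathbb R)$. They disprove density by means of finite configurations, called cycles, on which all networks satisfy a linear relation. Here one radial layer can act as a quadratic shear, and the profiles of the attainable shears form a shift-invariant space. Two-point cycles give a lower bound on the width. In the last section, the fixed centroids of [5] lead to a criterion for the universality of radial flows.

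## 2. Universal approximation theorems

Let $\mathcal N(k,w)$ be the set of continuous maps $\mathbb R^k\to\mathbb R^k$ which are locally uniform limits of networks of width at most $w$. This set is closed under locally uniform limits, under composition, and under composition with affine maps. By a *shear* we mean a map

$$x\mapsto x+\psi(b\cdot x)\,b',\qquad \psi\in C(\mathbb R),\quad b\cdot b'=0.$$

**Theorem 2.1.** *Assume $g$ is differentiable at a point $a$ and $g(a)\neq0$. Put $\theta=0$ if $g'(a)\ne0$, and $\theta=1$ otherwise. Then:*

*(a) For $k\ge2$, every shear of $\mathbb R^k$ belongs to $\mathcal N(k,k+\theta)$.*

*(b) For every compact $X\subset\mathbb R^d$, each $f\in C(X,\mathbb R^m)$ is a uniform limit of networks of width at most $d+m+\theta$.*

*All layers can be given the same shift. If $a>0$ and $ag'(a)\neq g(a)$, no shifts are needed.*

**Proof.** (a) Choose $r>0$ with $rg'(a)\ne g(a)$, taking $r=a$ when this is possible. Put $\nu=r-a$ and $\lambda(t)=g(t-\nu)/t$. Then $\rho_\nu(v)=\lambda(\|v\|)v$, and

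$$\lambda_0:=\lambda(r)\ne0,\qquad \lambda_1:=\lambda'(r)=\frac{rg'(a)-g(a)}{r^2}\ne0,\qquad \lambda_0+r\lambda_1=g'(a).$$

Let $s$ be a scalar, $u$ a vector, and $v=(r+\varepsilon^2s,\varepsilon u)$. Uniformly for bounded $(s,u)$,

$$\|v\|=r+\varepsilon^2\Big(s+\frac{\|u\|^2}{2r}\Big)+O(\varepsilon^4).$$

Differentiability of $\lambda$ at the single point $r$ therefore gives

$$\rho_\nu(v)=\Big(\lambda_0r+\varepsilon^2\big(g'(a)s+\tfrac12\lambda_1\|u\|^2\big)+o(\varepsilon^2),\ \ \varepsilon\lambda_0u+o(\varepsilon)\Big).$$

After an affine rescaling of the output, one layer thus converges to the map

$$(s,u)\mapsto\big(g'(a)s+\tfrac12\lambda_1\|u\|^2,\ u\big). \tag{2.1}$$

Write $S_\psi(x)=x+\psi(x_1)e_2$ and

$$\mathcal P=\{\psi\in C(\mathbb R):S_\psi\in\mathcal N(k,k+\theta)\}.$$

We claim that $t^2\in\mathcal P$. If $\theta=0$, substitute in (2.1)

$$s=\frac{\lambda_1x_2}{2g'(a)},\qquad u=(x_1,\delta x_3,\dots,\delta x_k).$$

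If $\theta=1$, substitute $s=0$ and $u=(x_1,\delta x_2,\dots,\delta x_k)$. In both cases a linear map takes the output to $x+\|u\|^2e_2$. Letting $\delta\to0$ proves the claim.

The set $\mathcal P$ is closed. It is a linear space, because $S_\psi\circ S_\chi=S_{\psi+\chi}$ and because we may conjugate by a scaling of $x_2$. It is shift-invariant, because we may conjugate by a translation of $x_1$.

Now let $\psi\in\mathcal P$ be a polynomial. Apply, in this order, the maps $x_2\mapsto\varepsilon x_2$, $S_\psi$, $x_1\mapsto x_1+\varepsilon x_2$, $S_{-\psi}$ and $x_2\mapsto x_2/\varepsilon$. The first two coordinates become

$$x_1'=x_1+\varepsilon\psi(x_1)+\varepsilon^2x_2,\qquad x_2'=x_2-\frac{\psi(x_1')-\psi(x_1)}{\varepsilon},$$

and the others are unchanged. As $\varepsilon\to0$, this map tends to $S_{-\psi\psi'}$. Hence $\psi\psi'\in\mathcal P$.

Starting from $t^2$, we obtain polynomials of degrees $2,3,5,9,\dots$ in $\mathcal P$. Their finite differences supply all lower degrees. By the Weierstrass theorem, $\mathcal P=C(\mathbb R)$. Every shear is linearly conjugate to some $S_\psi$, and (a) follows.

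(b) We store the input and accumulate the output, as in the register construction of [6]. Every polynomial is a linear combination of powers $(b\cdot x)^l$. So, for a polynomial map $P:\mathbb R^d\to\mathbb R^m$, the map $(x,y)\mapsto(x,y+P(x))$ is a composition of shears of $\mathbb R^{d+m}$. Start from $(x,0)$, apply (a), and project onto $y$. It remains to choose $P$ close to $f$. ∎

**Corollary 2.1.** *Assume $g$ is locally absolutely continuous on $(0,\infty)$. Networks with no shifts approximate every continuous map uniformly on every compact set if and only if $g$ is not of the form $g(t)=\gamma t$ on $(0,\infty)$.*

**Proof.** If $g(t)=\gamma t$, all networks are affine. Otherwise $\lambda(t)=g(t)/t$ is continuous and nonconstant, so $\lambda^2$ is nonconstant. Since $\lambda^2$ is locally absolutely continuous, $\lambda(a)\lambda'(a)\ne0$ at some $a>0$. The last assertion of Theorem 2.1 applies at this point. ∎

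In the next theorem the domain is the whole space, as in [3]. Part (a) includes the shifted ReLU, and part (b) includes the squashing and sigmoid functions.

**Theorem 2.2.** *Let $f:\mathbb R^d\to\mathbb R^m$ be continuous, with $f(x)-Ax-b\to0$ as $\|x\|\to\infty$. Networks of width at most $d+m+1$ approximate $f$ uniformly on $\mathbb R^d$ in each of the following cases:*

*(a) $g(t)=\gamma t+O(1)$ as $t\to+\infty$, where $\gamma\neq0$;*

*(b) $A=0$, and $g$ satisfies the hypothesis of Theorem 2.1 and has a finite nonzero limit at $+\infty$.*

**Proof.** (a) We may take $\gamma=1$. For $\sigma>0$ and $c\in\mathbb R^d$ put

$$K(x)=(\sigma^2+\|x-c\|^2)^{-1/2}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s\sigma^2}e^{-s\|x-c\|^2}\,ds.$$

Suppose a finite signed measure annihilates all these functions. By uniqueness of the Laplace transform it annihilates all Gaussians, so it is zero. Thus their span is dense in $C_0(\mathbb R^d)$. Consequently $f(x)-Ax-b$ is uniformly close to an RBF network $\sum_i w_iK_i(x)$, with $w_i\in\mathbb R^m$.

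We realize each term by one layer. Let $y$ range over a bounded subset of $\mathbb R^m$, and put $v=(\nu^2(x-c),\nu^2\sigma,y)$. As $\nu\to+\infty$, we have $\|v\|-\nu\to+\infty$ uniformly, and $\rho_\nu(v)=\lambda v$ with

$$\lambda=1-\frac{\nu+O(1)}{\|v\|}=1-\frac{K(x)}{\nu}\big(1+O(\nu^{-1})\big).$$

The quantities $\lambda(x-c)$, $\lambda$ and $\lambda y$ are linear functions of the output. Since $K\le1/\sigma$ and $K(x)\|x-c\|\le1$,

$$\big(c+\lambda(x-c),\ \lambda y+\nu(1-\lambda)w\big)\to\big(x,\ y+wK(x)\big)$$

uniformly for $x\in\mathbb R^d$ and bounded $y$. The limit maps are uniformly continuous and keep $y$ bounded, so their approximations can be composed. Start with $y=0$ and output $Ax+b+y$.

(b) Let $\ell$ be the limit of $g$. As $M\to\infty$, the first $d$ coordinates of $\ell^{-1}\rho_0(Mx,M)$ converge uniformly to $z=x/\sqrt{1+\|x\|^2}$. As a function of $z$, the map $f$ extends continuously to $\mathbb R^d$, with value $b$ outside the open unit ball. Apply Theorem 2.1 on the ball of radius 2. ∎

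## 3. Radial networks of minimum width

In this section we ask how narrow a universal radial network can be. There are two questions:

1) What is the least width for approximation in $L^p$?

2) What is the least width for uniform approximation?

The following theorem answers the first.

**Theorem 3.1.** *Assume $g\not\equiv0$ is locally absolutely continuous, $1\le p<\infty$, and $n=\max(d,m)\ge2$. Let $X\subset\mathbb R^d$ be compact with nonempty interior. The least width at which the networks (1.2) are dense in $L^p(X,\mathbb R^m)$ is $n$ if $g$ is nonconstant, and $n+1$ if $g$ is constant.*

**Proof.** *Upper bound.* If $g$ is nonconstant, then so is $g^2$, and $g(a)g'(a)\ne0$ at some point. Thus Theorem 2.1 applies with $\theta=0$. For constant $g$ it applies with $\theta=1$. It is therefore enough to approximate by compositions of shears and affine maps of $\mathbb R^n$. We use a coding argument in the spirit of [12].

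We may assume that $X\subset[0,1]^d$ and that the target $f$ is continuous, with $\|f\|\le M$. Pad inputs and outputs with zeros so that both lie in $\mathbb R^n$. Fix $0<\eta<1$, and put

$$I_l=\Big[\frac lN,\frac{l+1-\eta}N\Big],\qquad B_q=I_{q_1}\times\dots\times I_{q_n},\qquad q\in\{0,\dots,N-1\}^n.$$

These boxes cover $X$ up to a set of $d$-dimensional measure at most $d\eta$. For large $N$ there are vectors $y_q$ with $\|y_q\|\le M+1$ and $\|f-y_q\|\le\eta$ on $X\cap B_q$. We choose them with pairwise distinct second coordinates. Now perform four steps.

1. For $j=2,\dots,n$, add $\psi_j(x_j)$ to $x_1$, where $\psi_j=lN^{j-2}$ on $I_l$. The first coordinates of different boxes now fill disjoint closed intervals.
2. Scale all coordinates so that the image of $[0,1]^n$ lies in the ball of radius $\delta$ about the origin. Here $\delta\le\eta$, and $3\delta$ is less than every gap between the numbers $(y_q)_2$.
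3. For $j=2,\dots,n$, add $\chi_j(x_1)$ to $x_j$, where $\chi_j=(y_q)_j$ on the interval belonging to $B_q$.
4. Add $\chi_1(x_2)$ to $x_1$, where $\chi_1=(y_q)_1$ within distance $\delta$ of $(y_q)_2$.

All profiles can be taken continuous, with $|\chi_j|\le M+1$. The resulting map is within $\eta$ of $y_q$ on $B_q$. On the whole cube its norm is at most $1+\sqrt n(M+1)$. Its $L^p$ distance from $f$ therefore tends to zero with $\eta$.

*Lower bound.* If the width is less than the stated value, then all networks of that width satisfy (i), or all satisfy (ii):

(i) the first hidden dimension is less than $d$, or equals $d$ and $g$ is constant;

(ii) the last hidden dimension is less than $m$, or equals $m$ and $g$ is constant.

In case (i) we may assume that $X$ contains the ball of radius 2 about the origin. Consider the compact family of maps

$$\tau(x)=(1-\kappa)x+z,\qquad \kappa\ge0,\quad\kappa+\|z\|=\tfrac12.$$

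Every network satisfies $F\circ\tau=F$ for some $\tau$ in this family. Indeed, if the linear part of $T_0$ has a kernel, take $\kappa=0$ and $z$ in that kernel. Otherwise $g$ is constant and $T_0x=W(x-c)$, so $F$ is constant on open rays from $c$. Then take $\kappa=1/(2+2\|c\|)$ and $z=\kappa c$.

The pairs $\{x,\tau(x)\}$ act as two-point cycles. For the unit ball $B$ and $f(x)=\|x\|^2e_1$ they give

$$\|f-f\circ\tau\|_{L^p(B)}\le(1+2^{d/p})\|f-F\|_{L^p(X)}.$$

The left side is positive and continuous in $\tau$, so it has a positive minimum. Hence $f$ cannot be approximated.

In case (ii) the range of $F$ lies in a hyperplane, or in the union of an ellipsoidal surface and its center. In either event it lies in the zero set of a nonzero polynomial of degree at most 3. Choose a finite set $Y\subset\mathbb R^m$ contained in no such zero set. Let $f$ be a simple function taking each value in $Y$ on a set of positive measure. If $F_j\to f$ in $L^p$, each point of $Y$ is a limit of points in the ranges of the $F_j$. Normalize the corresponding polynomials and pass to a convergent subsequence. The limit is nonzero and vanishes on $Y$, which is a contradiction. ∎

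For piecewise smooth activations the shifts can be removed.

**Corollary 3.1.** *Let $X$, $p$ and $n$ be as above. Assume that on $(0,\infty)$ the function $g$ is continuous, consists of finitely many $C^1$ pieces, and is not of the form $\gamma t$. Then the least width for networks with no shifts is $n$ if $g$ is nonconstant on $(0,\infty)$, and $n+1$ otherwise.*

**Proof.** The preceding proof applies if $g$ is constant, or if

$$g(a)\,g'(a)\,\big(g(a)-ag'(a)\big)\ne0\quad\text{for some }a>0. \tag{3.1}$$

Otherwise $tg'(t)/g(t)$ is identically 0 or identically 1 on each interval where $g$ is $C^1$ and nonzero. So $g$ is constant or proportional to $t$ on each such interval. By continuity $g$ has no zeros, and pieces of the two kinds meet at some $r>0$. At this point

$$\varepsilon^{-1}\big(\rho_0(r+\varepsilon s,\varepsilon u)-\rho_0(r,0)\big)$$

converges locally uniformly to $g(r)/r$ times $(\max(s,0),u)$ or $(\min(s,0),u)$. Thus the coordinatewise ReLU belongs to $\mathcal N(n,n)$. ReLU networks of width $\max(d,m,2)$ are dense in $L^p([0,1]^d,\mathbb R^m)$ by [7], which gives the upper bound. The lower bound is unchanged. ∎

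As an example, take the layer $v\mapsto v/\sqrt{\epsilon+\|v\|^2/k}$ on $\mathbb R^k$, known as RMS normalization. Up to scaling it has $g(t)=t/\sqrt{1+t^2}$ when $\epsilon>0$, and $g=1$ when $\epsilon=0$. Layer normalization first subtracts the mean of the coordinates, so it is the same layer in dimension $k-1$. When one of these layers is the only nonlinearity, the exact $L^p$ widths for $\max(d,m)\ge2$ are as follows.

| | $\epsilon>0$ | $\epsilon=0$ |
|---|---|---|
| RMS normalization | $\max(d,m)$ | $\max(d,m)+1$ |
| Layer normalization | $\max(d,m)+1$ | $\max(d,m)+2$ |

For the second question we need a number introduced by Hwang [4] in the study of leaky ReLU networks.

**Definition 3.1.** *Let $E(d,m)$ be the least $n\ge\max(d,m)$ such that every continuous map $[-1,1]^d\to\mathbb R^m$ is a uniform limit of maps $\pi\circ\varphi$. Here $\varphi$ is a smooth embedding of the cube in $\mathbb R^n$, and $\pi$ is the projection onto the first $m$ coordinates.*

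Graphs show that $E(d,m)\le d+m$. Whitney's theorem on the density of embeddings gives $E(d,m)\le\max(2d+1,m)$. Moreover, $E(d,m)>d$. Indeed, a coordinate of an embedding in $\mathbb R^d$ has no interior maximum, so it cannot be close to $-\|x\|^2$.

**Theorem 3.2.** *Assume $g$ is continuous and nondecreasing on $[0,\infty)$, $g(0)=0$, and (3.1) holds. The least width at which networks with no shifts are dense in $C([-1,1]^d,\mathbb R^m)$ is $E(d,m)$. In particular, it is $d+1$ for $m=1$, and $m$ for $m\ge2d+1$. The upper bound requires only (3.1).*

**Proof.** *Upper bound.* Put $n=E(d,m)>d$ and $Q=[-1,1]^d\times\{0\}\subset\mathbb R^n$. By Theorem 2.1, it suffices to approximate a smooth embedding $\varphi:Q\to\mathbb R^n$ by compositions of shears and affine maps. We use a real version of Andersén's method [2].

The normal bundle of $\varphi$ is trivial. So $\varphi$ extends to an embedding $\tilde\varphi$ of a thin open box around $Q$, with Jacobian $J>0$. The map

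$$\Theta(z)=\Big(z_1,\dots,z_{n-1},\int_0^{z_n}J(z_1,\dots,z_{n-1},s)\,ds\Big)$$

is injective, fixes $Q$, and also has Jacobian $J$. Hence $\Psi=\tilde\varphi\circ\Theta^{-1}$ is a volume-preserving extension of $\varphi$ to a smaller open box $U$. We may assume $\Psi(0)=0$.

Put $\Psi_t(z)=\Psi(tz)/t$ for $0<t\le1$, and $\Psi_0=D\Psi(0)$. This is a smooth family of volume-preserving embeddings of $U$. Its velocity field $V_t$ is divergence free on the contractible set $\Psi_t(U)$. By the Poincaré lemma,

$$V_t=\sum_{i<j}\big(\partial_jA_{ij}\,e_i-\partial_iA_{ij}\,e_j\big)$$

for some smooth functions $A_{ij}$. On a compact subset, approximate each $A_{ij}$ in $C^1$ by a linear combination of powers $(b\cdot z)^l$. One such power contributes the field $l(b\cdot z)^{l-1}(b_je_i-b_ie_j)$, whose flow consists of shears.

Thus, on a compact tube around the trajectories of $Q$, the field $V_t$ is uniformly close to a field which is piecewise constant in time and is a finite sum of polynomial shear fields. Since $V_t$ is Lipschitz on the tube, Gronwall's inequality shows that the two flows are close on $Q$. By the Lie–Trotter formula, the second flow is a uniform limit of compositions of shears. Since $\Psi_0$ is linear, this approximates $\Psi_1|_Q=\varphi$.

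*Lower bound.* Suppose width $w$ suffices. The lower bound argument of Theorem 3.1 gives $w\ge\max(d,m)$. Pad all hidden vectors with zeros to dimension $w$. The function $g$ is a locally uniform limit of smooth unbounded functions with positive derivative which are proportional to $t$ near zero. Therefore $\rho_0$ is a locally uniform limit of smooth diffeomorphisms of $\mathbb R^w$. Perturb the affine maps to have full rank. We see that every network is a uniform limit on the cube of maps $\pi\circ\varphi$, with $\varphi$ an embedding in $\mathbb R^w$. Hence $w\ge E(d,m)$. ∎

**Remark.** Theorem 3.2 covers the squashing function $t^2/(1+t^2)$, the shifted ReLU $\max(t-1,0)$, $\tanh t$ and $t/\sqrt{1+t^2}$. We do not compute the topological number $E(d,m)$ for all pairs. In the case $d=m=1$, excluded from Theorem 3.1, the same proof gives the upper bound 2 for nonconstant $g$ and 3 for constant $g$.

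## 4. Radial flows with finitely many centroids

We now remove the weight matrices as well. The *radial flows* of Rezende and Mohamed [13] are finite compositions of the $C^1$ diffeomorphisms

$$x\mapsto x+\beta\,\frac{x-c}{\|x-c\|+\alpha},\qquad \alpha>0,\quad\beta>-\alpha. \tag{4.1}$$

Here $\alpha$ is a shift of the activation $1/t$. Kong and Chaudhuri [9] studied the expressive power of these and related flows, and found limitations in higher dimensions.

As in [5], we restrict the centroids $c$ to a fixed set $S$. It is observed there that shallow RBF networks with finitely many centroids are not universal on a cube of dimension at least two. For compositions the answer is different. We write $\Phi_\#p$ for the density of the image of a density $p$ under $\Phi$.

**Theorem 4.1.** *Let $S\subset\mathbb R^d$. The following statements are equivalent:*

*(a) For all probability densities $p,q$ on $\mathbb R^d$ and all $\varepsilon>0$, there is a radial flow $\Phi$ with centroids in $S$ such that $\|\Phi_\#p-q\|_{L^1}<\varepsilon$.*

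*(b) $S$ does not lie in an affine hyperplane.*

*Thus radial flows are universal, and the least number of centroids is $d+1$.*

**Proof.** If $S$ lies in a hyperplane, each map (4.1) preserves both open half-spaces. It then preserves their masses, and (a) fails.

Assume (b). We pass to vector fields, as is usual in the control approach to deep networks (see, e.g., [1]). Let $\mathcal G$ be the closure of the radial flows with centroids in $S$, in the topology of $C^1$ convergence on compact sets. It is closed under composition. Let $\mathcal L$ consist of the $C^1$ fields $V$ such that, on every ball $B$,

$$\inf_{\Phi\in\mathcal G}\|\Phi-\mathrm{id}-tV\|_{C^1(B)}=o(|t|),\qquad t\to0.$$

The set $\mathcal L$ is closed, and composition shows that it is a linear space.

If $V\in\mathcal L$ is smooth and globally Lipschitz, its flow belongs to $\mathcal G$. Indeed, let $\Phi=\mathrm{id}+tV+o(t)$ in $C^1$ on a large ball. Then $(x,Z)\mapsto(\Phi(x),D\Phi(x)Z)$ is a consistent one-step scheme for the system $\dot x=V(x)$, $\dot Z=DV(x)Z$. Its iterates converge uniformly on compact sets by Gronwall's inequality. Freezing time on short intervals extends this to smooth, uniformly Lipschitz families $V_t\in\mathcal L$.

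Fix $c\in S$ and write $r=\|x-c\|$. By (4.1), $(x-c)/(r+\alpha)\in\mathcal L$ for every shift $\alpha>0$. Expanding in powers of $1/\alpha$ and using closedness, we obtain successively

$$r^k(x-c)\in\mathcal L,\qquad k=0,1,2,\dots \tag{4.2}$$

The differences of the fields $x-c$, $c\in S$, are constant fields, and by (b) they span $\mathbb R^d$. So $\mathcal G$ contains all translations. Conjugating by them, we see that (4.2) holds for every $c\in\mathbb R^d$. In particular, for $c=-Ru$ with $R>0$, the space $\mathcal L$ contains the gradient of

$$\Big(\frac{\|x-c\|^2-\|c\|^2}{2R}\Big)^k=\Big(u\cdot x+\frac{\|x\|^2}{2R}\Big)^k.$$

Letting $R\to\infty$, we find that $\mathcal L$ contains the gradients of all polynomials. Hence it contains the gradients of all smooth functions.

We finish with transport along the heat flow (cf. [8]). Pushing forward by a diffeomorphism preserves $L^1$ distances. So we may assume that $p$ and $q$ are Gaussian convolutions of compactly supported probability densities. Let $p_t$ and $q_t$ solve the heat equation with these initial values. Then $p_t$ is transported by the field $-\nabla\log p_t$, and $q_t$ by $-\nabla\log q_t$.

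These fields are smooth and uniformly Lipschitz. Indeed, if $s$ is the variance of the Gaussian factor, the Hessian of $\log p_t$ is $-I/s+C/s^2$, where $C$ is the covariance matrix of a measure on a fixed compact set. The same holds for $q_t$.

Let $P_T$ and $Q_T$ be the two flow maps up to time $T$. The inverse of $Q_T$ is also a flow of gradient fields, so $\Psi=Q_T^{-1}\circ P_T\in\mathcal G$. Moreover,

$$\|\Psi_\#p-q\|_{L^1}=\|p_T-q_T\|_{L^1}\to0,\qquad T\to\infty.$$

Finally, fix $T$, take radial flows $\Phi_j\to\Psi$, and put $\tilde q=\Psi_\#p$. The probability densities $(\tilde q\circ\Phi_j)|\det D\Phi_j|$ converge pointwise to $p$. By Scheffé's lemma they converge in $L^1$. After a change of variables this says that $(\Phi_j)_\#p\to\tilde q$ in $L^1$, which proves (a). ∎

**Remark.** The theorems of this paper concern width and the number of centroids. The depth and the size of the parameters grow as the error decreases, and we have not estimated this growth.
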